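# Sharp Coupling Scales for the Nonlinear Opinion Dynamics Relaxation of the Linear Threshold Model with Uniform Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linear Threshold Model (LTM) has a continuous relaxation based on Nonlinear Opinion Dynamics (NOD), which reproduces its cascades when the social coupling $\gamma$ is small relative to the nonlinear gain $k$. However, the known sufficient bound on the coupling can be exponentially small in the number $n$ of agents. We determine how small the coupling has to be when the thresholds are independent and uniform on $(0,1)$ and the weights entering each agent sum to at most one. In the worst case over networks and seed sets, the expected fraction of agents on which the models disagree has order $\min(1,\sqrt{n\gamma/k})$. The upper bound allows arbitrary feedback, and the complete graph attains it. Whenever $n\gamma/k\to\infty$, we construct directed networks with in- and out-degrees at most three in which one seed activates, in expectation, $o(n)$ agents in the LTM and $n-o(n)$ in the relaxation. For exact agreement, the sharp worst-case scale of $\gamma/k$ is $n^{-2}$ for a given seed set and $n^{-2}4^{-n}$ for all seed sets at once.

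## I. Introduction

Threshold models describe how a behavior spreads from a few individuals to a group [1], [2]. Individual thresholds are rarely known, so the Linear Threshold Model (LTM) is commonly studied with independent uniform thresholds and with incoming weights that sum to at most one [3]. Its agents are binary, and an agent below its threshold has no effect on the others. Continuous versions of the model allow graded responses [4], [5].

Belaustegui, Sinhmar, Kong, Hein and Leonard [5] built such a version from Nonlinear Opinion Dynamics (NOD) [6]. They proved that its cascades contain those of the LTM, and that for non-degenerate thresholds the two coincide when the social coupling $\gamma$ is below an explicit value $\gamma^*$. They regard this value as very conservative. With uniform thresholds it has order $n^{-4}$ on the complete graph with $n$ agents, and it can be exponentially small on other networks. We ask how much larger the coupling can be.

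Earlier work on the sensitivity of the LTM concerns binary agents. He and Kempe [7] and Li et al. [8] study how influence changes when the weights are perturbed. Closest to our scaling is the work of Fontanari [9], [10]. For a fully connected population with threshold distribution function $x^\alpha$, he finds a critical window of width $n^{-1/2}$ around the uniform case. These results do not cover the relaxation, in which an inactive agent sends a signal that depends on its own threshold and can return to it along a cycle. To our knowledge, [5, Thm. 2] is the only published guarantee that the relaxation agrees with the LTM.

The final cascade depends on $\gamma$ and the nonlinear gain $k$ only through $\varepsilon:=\sqrt{\gamma/k}$. We prove the following for independent uniform thresholds, assuming in i)–iii) that incoming weights sum to at most one.

i) For every network and seed set, each agent has different outcomes in the two models with probability at most $2\varepsilon\sqrt n$.

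ii) The order $\min(1,\varepsilon\sqrt n)$ is attained on the complete graph. If $\varepsilon\sqrt n\to\infty$, the models can disagree on almost all agents, even with one seed and with in- and out-degrees at most three.

iii) The worst-case probability that the cascades differ at all has order $\min(1,\varepsilon n)$ for a given seed set, and $\min(1,\varepsilon n2^n)$ when all seed sets are considered together. For the latter criterion, $\gamma^*$ already has the optimal worst-case order.

iv) If the incoming weights are instead bounded in sum by a fixed $\rho>0$, the worst-case expected fraction of disagreements has order $\varepsilon$ for $\rho<1$ and order $\min(1,\varepsilon n)$ for $\rho>1$.

Sections II and III fix notation and recall the LTM. Section IV describes the terminal state of the relaxation. Sections V and VI treat approximate and exact equivalence, Section VII examines the assumptions on the network, and Section VIII concludes.

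## II. Notation

**Sets and vectors:** We write $[n]:=\{1,\dots,n\}$, and $\mathbf 1_W$ for the indicator vector of $W\subseteq[n]$. Vectors are compared entrywise. **Functions and operations:** $\mathbb I$ is the indicator of an event, $\odot$ is the entrywise product, and $\mathbf{sat}$ clips each entry to $[0,1]$. For a non-negative matrix, $\|A\|_\infty$ is the largest row sum. **Estimates:** $f\asymp g$ means that $f/g$ lies between two positive constants, which are absolute unless stated otherwise. We repeatedly use
$$1-(1-\beta)^\ell\ge\tfrac12\min(1,\beta\ell),\qquad \beta\in[0,1],\ \ell\in\mathbb N.\tag{1}$$

## III. The Linear Threshold Model with Random Thresholds

A *network* is a non-negative $n\times n$ matrix $A$ with zero diagonal, where $A_{ij}$ is the weight of the edge $j\to i$. We call it *normalized* if $\|A\|_\infty\le1$. Given thresholds $\tau_i>0$ and a seed set $\mathcal I\subseteq[n]$, the LTM starts from $\zeta(0)=\mathbf 1_{\mathcal I}$ and evolves by
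$$\zeta_i(t+1)=\max\{\zeta_i(t),\ \mathbb I((A\zeta(t))_i>\tau_i)\}.$$
The cascade set $C_{LTM}(\mathcal I)$ consists of the agents that eventually have state $1$.

Throughout, **the thresholds $\tau_1,\dots,\tau_n$ are independent and uniform on $(0,1)$.**

We use the following representation, due to Kempe, Kleinberg and Tardos [3]. In a normalized network, let each non-seed $i$ independently choose parent $j$ with probability $A_{ij}$, and no parent with the remaining probability. The *parent chain* of $v$ starts at $v$ and follows parents. It stops at a seed, at an agent without a parent, or at its first repetition. Then $C_{LTM}(\mathcal I)$ has the same distribution as the set of agents whose chains reach $\mathcal I$.

## IV. The NOD Relaxation

### A. Model Definition and Measures of Disagreement

The relaxation of [5] is the following system on $[0,1]^n$, started from $z(0)=\mathbf 1_{\mathcal I}$:
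$$\dot z=-z+\mathbf{sat}\big(\mu\odot z+k(z\odot z)+\gamma Az\big),\qquad \mu_i=1-2\sqrt{\gamma k\tau_i}.\tag{2}$$
We take $k\ge1$ and $0<\gamma\le1/(4k)$, so that $\mu_i>0$ for every draw of the thresholds. Then $\varepsilon=\sqrt{\gamma/k}$ ranges over $(0,1/2]$. The cascade set $C_{NOD}(\mathcal I)$ consists of the agents with $z_i(t)\to1$.

By [5, Thm. 1], $C_{LTM}(\mathcal I)\subseteq C_{NOD}(\mathcal I)$. The models therefore disagree exactly on
$$\Delta(\mathcal I):=C_{NOD}(\mathcal I)\setminus C_{LTM}(\mathcal I).$$
Let $\delta_{gap}$ be the smallest positive value of $\tau_i-(A\mathbf 1_W)_i$ over all $i$ and $W$. Almost surely none of these differences is zero. In that case [5, Thm. 2] gives $\Delta(\mathcal I)=\emptyset$ for all $\mathcal I$ whenever
$$\gamma<\gamma^*:=\frac{\delta_{gap}^2}{\|\tau\|_\infty\|A\|_\infty^2}.$$
The proof there needs only $\gamma/k<\gamma^*$.

**Definition 1.** With suprema over normalized networks on $n$ agents and over deterministic seed sets, let
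$$
\begin{aligned}
\mathcal E_{frac}(n,\varepsilon)&:=\sup_{A,\mathcal I}\ \mathbb E|\Delta(\mathcal I)|/n,\\
\mathcal E_{one}(n,\varepsilon)&:=\sup_{A,\mathcal I}\ \mathbb P\big(\Delta(\mathcal I)\ne\emptyset\big),\\
\mathcal E_{all}(n,\varepsilon)&:=\sup_{A}\ \mathbb P\big(\Delta(\mathcal I)\ne\emptyset\text{ for some }\mathcal I\big).
\end{aligned}
$$

Our upper bounds on these quantities need no connectivity assumption. The matching examples are strongly connected, as assumed in [5].

### B. The Terminal State

Define the *response* of an agent with threshold $\tau\in(0,1)$ to an input $x\ge0$ by
$$\phi_\tau(x):=\begin{cases}\varepsilon\big(\sqrt\tau-\sqrt{\tau-x}\big),&x\le\tau,\\ 1,&x>\tau.\end{cases}$$
The first branch is at most $\varepsilon$. Put $\Phi(z)_i:=1$ for $i\in\mathcal I$, and $\Phi(z)_i:=\phi_{\tau_i}((Az)_i)$ otherwise. We call $z\in[0,1]^n$ a *supersolution* if $\Phi(z)\le z$.

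The response is nondecreasing and left-continuous. Hence the iterates of $\Phi$ from $0$ increase to a fixed point $\bar z$, which lies below every supersolution and is measurable in the thresholds. The same construction applies if some responses are replaced by constants. With the responses $\mathbb I(x>\tau_i)$, it gives the indicator vector of $C_{LTM}(\mathcal I)$.

**Lemma 1.** *For every network and seed set, the solution of (2) converges to $\bar z$. In particular, $C_{NOD}(\mathcal I)=\{i:\bar z_i=1\}$.*

*Proof.* The saturated term in (2) is Lipschitz and order preserving, so the flow is order preserving. Since $\mu_i+k>1$, we have $\dot z_i=0$ whenever $z_i=1$. Thus $\dot z(0)\ge0$, and the trajectory increases to an equilibrium $z^\infty$ [11, Ch. 3].

Writing $x_i=(Az)_i$, we have
$$\mu_iz_i+kz_i^2+\gamma x_i-z_i=k\big[(z_i-\varepsilon\sqrt{\tau_i})^2-\varepsilon^2(\tau_i-x_i)\big].\tag{3}$$
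This expression vanishes at each coordinate of $\bar z$ that is below $1$. So $\bar z$ is an equilibrium above $z(0)$, and $z^\infty\le\bar z$.

Conversely, if $z_i^\infty<1$, then (3) vanishes at $z^\infty$. Hence $x_i\le\tau_i$ and $z_i^\infty=\varepsilon(\sqrt{\tau_i}\pm\sqrt{\tau_i-x_i})\ge\phi_{\tau_i}(x_i)$. Thus $z^\infty$ is a supersolution, and $\bar z\le z^\infty$. ∎

The cascade therefore depends on $(\gamma,k)$ only through $\varepsilon$, and it grows with $\varepsilon$. An LTM agent with input $x\in[0,1]$ has mean response $x$. The next lemma measures the excess in the relaxation.

**Lemma 2.** *For $x\in[0,1]$ and $\tau$ uniform on $(0,1)$, we have $\phi_\tau(x)\ge\varepsilon x/2$ and*
$$x+\tfrac34\varepsilon x(1-x)\le\mathbb E\phi_\tau(x)\le x+\varepsilon x(1-x).$$

*Proof.* For $x\le\tau$ we have $\sqrt\tau-\sqrt{\tau-x}=x/(\sqrt\tau+\sqrt{\tau-x})\ge x/2$, which gives the first claim. Integration gives
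$$\mathbb E\phi_\tau(x)=x+\tfrac23\varepsilon\big(1-x^{3/2}-(1-x)^{3/2}\big).$$
Put $s=\sqrt x+\sqrt{1-x}\in[1,\sqrt2]$. Then
$$1-x^{3/2}-(1-x)^{3/2}=\tfrac12(s-1)^2(s+2),\qquad x(1-x)=\tfrac14(s-1)^2(s+1)^2.$$
The excess is therefore $\varepsilon x(1-x)$ times $\frac{4(s+2)}{3(s+1)^2}$. This factor decreases from $1$ at $s=1$ to a value above $3/4$ at $s=\sqrt2$. ∎

## V. Approximate Equivalence

### A. An Upper Bound for Every Normalized Network

The argument of [5] bounds each inactive opinion by its value at the tipping point, which has order $\varepsilon$. This is too coarse for our purpose. If all inactive agents sent the signal $\varepsilon$, an unseeded directed cycle with unit weights would activate completely with probability of order $\min(1,\varepsilon n)$.

We instead compare the relaxation with an LTM whose thresholds are slightly tilted toward zero. Let $\eta:=\varepsilon/(1+\varepsilon)$, and let $\theta_1,\dots,\theta_n$ be independent with density $1+\eta(1-2x)$ on $(0,1)$. Then
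$$\mathbb P(\theta_i\ge x)=\frac{(1-x)+\varepsilon(1-x)^2}{1+\varepsilon}.\tag{4}$$
Write $C^\theta_{LTM}(\mathcal I)$ for the LTM cascade with these thresholds.

The proof explores the network backward and freezes each agent it visits, in the manner of self-avoiding-walk recursions [12]. The quadratic term in (4) acts as an occasional second parent, as in the ancestral selection graph of Krone and Neuhauser [13]. The coarse bound $\varepsilon$ is then used only when the exploration returns to a frozen agent.

**Lemma 3.** *For every normalized network, seed set $\mathcal I$ and agent $v$,*
$$\mathbb P\big(v\notin C_{NOD}(\mathcal I)\big)\ge(1-\varepsilon)(1-\varepsilon^2)^n\,\mathbb P\big(v\notin C^\theta_{LTM}(\mathcal I)\big).$$

*Proof.* For $K\subseteq[n]\setminus\mathcal I$, let $z^K$ be the least fixed point of $\Phi$ with the responses in $K$ replaced by the constant $\varepsilon$. Let $y^K$ be the terminal state of the LTM with thresholds $\theta$ and with the agents in $K$ held at $0$. Call the agents outside $\mathcal I\cup K$ *free*, and let $u$ be their number.

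Add an index $0$ with $z^K_0=y^K_0=0$ and $A_{j0}:=1-\sum_{l=1}^nA_{jl}\ge0$. For a finite list $B$ of indices in $\{0\}\cup[n]$, with repetitions allowed, put
$$Z_B^K:=\prod_{b\in B}(1-z_b^K),\qquad Y_B^K:=\prod_{b\in B}(1-y_b^K).$$
We prove by induction on $u$, simultaneously for all lists, that
$$\mathbb EZ_B^K\ge(1-\varepsilon)^{|B|}(1-\varepsilon^2)^u\,\mathbb EY_B^K.\tag{5}$$

If $B$ has no free entry, then $1-z_b^K\ge(1-\varepsilon)(1-y_b^K)$ for each entry $b$, and (5) holds. This includes the case $u=0$.

Otherwise, let $j$ be a free entry. Remove one occurrence of $j$ from $B$ to obtain $B'$, and set
$$K':=K\cup\{j\},\qquad x:=(Az^{K'})_j,\qquad x':=(Ay^{K'})_j.$$
The vector $z^{K'}$ does not depend on $\tau_j$, and $y^{K'}$ does not depend on $\theta_j$.

If $\tau_j\ge x$, then $\phi_{\tau_j}(x)\le\varepsilon=z_j^{K'}$, so $z^{K'}$ is a supersolution of the system defining $z^K$. Hence $z^K\le z^{K'}$, and consequently $z_j^K\le\phi_{\tau_j}(x)$. This gives
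$$Z_B^K\ge\big(1-\phi_{\tau_j}(x)\big)Z_{B'}^{K'}.$$
The inequality also holds if $\tau_j<x$, since its right side is then zero. By Lemma 2, the average of $1-\phi_{\tau_j}(x)$ over $\tau_j$ is at least $(1-x)(1-\varepsilon x)$. Therefore
$$\mathbb EZ_B^K\ge(1-\varepsilon)\,\mathbb E\big[(1-x)Z_{B'}^{K'}\big]+\varepsilon\,\mathbb E\big[(1-x)^2Z_{B'}^{K'}\big].\tag{6}$$

Now $1-x=\sum_{l=0}^nA_{jl}(1-z_l^{K'})$. For $r=1,2$, the quantity $(1-x)^rZ_{B'}^{K'}$ is thus a deterministic convex combination of products $Z_{B''}^{K'}$ with $|B''|=|B|-1+r$. The quantity $(1-x')^rY_{B'}^{K'}$ is the same combination of the products $Y_{B''}^{K'}$. Applying the inductive hypothesis to each product, and then (4), we obtain
$$
\begin{aligned}
\mathbb EZ_B^K&\ge(1-\varepsilon)^{|B|+1}(1-\varepsilon^2)^{u-1}\,\mathbb E\Big[\big((1-x')+\varepsilon(1-x')^2\big)Y_{B'}^{K'}\Big]\\
&=(1-\varepsilon)^{|B|}(1-\varepsilon^2)^{u}\,\mathbb E\big[\mathbb I(\theta_j\ge x')\,Y_{B'}^{K'}\big].
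\end{aligned}
$$
Holding $j$ at zero can only lower the LTM state, so $y^{K'}\le y^K$. In particular, $y_j^K=0$ implies $\theta_j\ge(Ay^K)_j\ge x'$. Hence $\mathbb I(\theta_j\ge x')Y_{B'}^{K'}\ge Y_B^K$, which proves (5).

Finally, take $K=\emptyset$ and $B=(v)$, and use $\mathbb I(v\notin C_{NOD}(\mathcal I))\ge1-\bar z_v$. ∎

The network plays no further role. It remains to compare two product distributions of thresholds.

**Theorem 1.** *For every normalized network on $n$ agents, every seed set $\mathcal I$ and every agent $v$,*
$$\mathbb P\big(v\in\Delta(\mathcal I)\big)\le\min\Big\{2\varepsilon\sqrt n,\ 1-\tfrac18e^{-4n\varepsilon^2}\Big\}.$$

*Proof.* Let $q$ be the probability on the left, and put $\omega=\varepsilon\sqrt n$. Let $P$ and $Q$ be the laws of $\tau$ and $\theta$, and let $\Lambda=dQ/dP$. Let $F$ be the set of threshold vectors for which the LTM leaves $v$ inactive. Since $q=P(F)-\mathbb P(v\notin C_{NOD}(\mathcal I))$, Lemma 3 gives
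$$q\le P(F)-Q(F)+\varepsilon+n\varepsilon^2.$$
For the first bound we may assume $\omega\le1/2$. By Cauchy–Schwarz,
$$|P(F)-Q(F)|\le\tfrac12\mathbb E_P|\Lambda-1|\le\tfrac12\sqrt{(1+\eta^2/3)^n-1}\le\tfrac12\sqrt{e^{\omega^2/3}-1}\le\frac\omega2.$$
Thus $q\le\omega/2+\omega+\omega/2=2\omega$.

For the second bound, pairing $x$ with $1-x$ gives
$$\int_0^1\frac{dx}{1+\eta(1-2x)}=\int_0^1\frac{dx}{1-\eta^2(1-2x)^2}\le\frac1{1-\varepsilon^2}.$$
By Cauchy–Schwarz, $q^2\le P(F)^2\le Q(F)\,\mathbb E_P[1/\Lambda]\le Q(F)(1-\varepsilon^2)^{-n}$. Lemma 3 and $\varepsilon\le1/2$ now yield
$$1-q\ge\mathbb P\big(v\notin C_{NOD}(\mathcal I)\big)\ge\tfrac12(1-\varepsilon^2)^{2n}q^2\ge\tfrac12e^{-4n\varepsilon^2}q^2.$$
This proves the second bound when $q\ge1/2$, and the bound is trivial otherwise. ∎

In particular, the expected cascade sizes differ by at most $2\varepsilon n^{3/2}$ for every seed set. Any approximation guarantee for influence maximization in the LTM [3] therefore carries over to the relaxation with this additive loss.

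### B. Matching Lower Bounds

Theorem 1 is tight in the fully connected population of Granovetter [1]. With about $\sqrt n$ seeds, the LTM stops at an intermediate size with probability bounded away from zero. Subthreshold signals then restart it.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $A_{ij}=1/(n-1)$ for $i\ne j$, and let $|\mathcal I|=\lfloor\sqrt n\rfloor$. Then, for all $\varepsilon\in(0,1/2]$,*
$$\mathbb E|\Delta(\mathcal I)|/n\ge c\min(1,\varepsilon\sqrt n).$$

*Proof.* Put $r=\lfloor\sqrt n\rfloor$ and $W=C_{LTM}(\mathcal I)$. Fix distinct non-seeds $u,v$, and reveal their parent chains in that order. Call an agent *fresh* if it is outside $\mathcal I\cup\{u,v\}$ and has not yet been visited. For $1\le a\le r$ and $r<b\le2r$, consider the event that both of the following occur:

- the chain of $u$ makes $a-1$ steps to fresh agents and then steps to a seed;
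- the chain of $v$ makes $b-1$ steps to fresh agents and then steps to one of its own earlier agents.

At most $4r$ agents are ever non-fresh, and each of the two final steps has probability at least $r/n$. These $r^2$ events are disjoint, so
$$\mathbb P(u\in W,\ v\notin W)\ge\frac{r^4}{n^2}\Big(1-\frac{4r}{n-1}\Big)^{3r}\longrightarrow e^{-12}.$$
Put $c_1=e^{-12}/3$. Summing over $u,v$ gives $\mathbb E[|W|(n-|W|)]\ge2c_1n^2$ for large $n$. Hence, with probability at least $c_1$, both $|W|$ and $m:=n-|W|$ are at least $c_1n$.

Condition on such a value of $W$, and put $x=|W|/(n-1)$. The conditioning event is the intersection of an event determined by the thresholds in $W$ with the events $\tau_i\ge x$ for $i\notin W$. Thus the variables $\tau_i':=(\tau_i-x)/(1-x)$, $i\notin W$, are independent and uniform on $(0,1)$.

Since $\bar z=1$ on $W$, Lemma 2 gives $\bar z_i\ge\beta:=\varepsilon x/2$ for all $i\notin W$. If $i\notin W$ and at least $h$ other agents belong to $\Delta(\mathcal I)$, then
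$$(A\bar z)_i\ge x+(1-x)\Big(\beta+(1-\beta)\frac h{m-1}\Big).$$
Consider an auxiliary LTM on the $m$ agents outside $W$. It has thresholds $\tau'$, mutual weights $(1-\beta)/(m-1)$, and one additional seed with weight $\beta$ on every agent. By the last inequality and induction on its rounds, each of the $m$ agents that it activates belongs to $\Delta(\mathcal I)$.

Its parents can be generated in two stages. Each agent first chooses uniformly among the other $m-1$ agents, and is then redirected to the seed with probability $\beta$. Let $\ell=\lfloor\sqrt m\rfloor$. Before redirection, the first $\ell$ agents of a given chain are distinct with probability at least $1-\binom\ell2/(m-1)\ge1/2$. The chain reaches the seed if any of them is redirected. By (1),
$$\mathbb E\big[|\Delta(\mathcal I)|\ \big|\ W\big]\ge\frac m4\min(1,\beta\ell).$$
The theorem follows from $m\ge c_1n$, $\beta\ge c_1\varepsilon/2$ and $\ell\ge\sqrt{c_1n}/2$. ∎

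Beyond the scale $\gamma/k\asymp1/n$, the disagreement can be nearly total, and this requires neither large degrees nor many seeds. The next network is modeled on a Wright–Fisher population under weak selection. Its layers play the role of generations, and the excess in Lemma 2 is the selective advantage.

**Theorem 3.** *Let $\varepsilon=\varepsilon_n\in(0,1/2]$ satisfy $\varepsilon\sqrt n\to\infty$. For all large $n$, there is a strongly connected normalized network on $n$ agents, with in- and out-degrees at most three, and a seed set $\mathcal I$ of size one, such that*
$$\mathbb E|C_{LTM}(\mathcal I)|=o(n),\qquad\mathbb E|C_{NOD}(\mathcal I)|=n-o(n).$$

*Proof.* Put
$$\omega=\varepsilon\sqrt n,\qquad w=2\lceil\sqrt n\rceil,\qquad L=\big\lceil\sqrt{n/\omega}\big\rceil,\qquad p=\omega^{-1/6}.$$
Then $L/w\le\omega^{-1/2}$, $\varepsilon L\ge\omega^{1/2}$, and $N:=n-w(L+1)=n-o(n)$.

By Friedman's theorem [14], for every $\delta>0$ and all large even $w$, there is a 3-regular graph on $w$ vertices whose adjacency eigenvalues, other than the largest, have absolute value at most $2\sqrt2+\delta$. Take $\delta$ small and divide the adjacency matrix by three. Since $8/9<0.9$, we obtain a symmetric stochastic matrix $R$ with $\|Rf\|_2^2\le0.9\|f\|_2^2$ for every $f$ of mean zero.

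The agents are $s_1,\dots,s_w$, the pairs $(t,i)\in[L]\times[w]$, and $u_1,\dots,u_N$. The edges are:

- $s_i\to s_{i+1}$ of weight $1$ for $i<w$, and $s_i\to(1,i)$ of weight $p$;
- $(t,j)\to(t+1,i)$ of weight $R_{ij}$ for $t<L$;
- $(L,i)\to u_i$ of weight $1/i$;
- $u_{i-1}\to u_i$ of weight $1-1/i$ for $2\le i\le w$, and of weight $1$ for $i>w$;
- $u_N\to s_1$ of weight $1$.

This network is normalized and strongly connected, and it satisfies the degree bounds. Take $\mathcal I=\{s_1\}$. The edge entering the seed has no effect, and the other edges form an acyclic graph. So the terminal input of each non-seed is independent of its own threshold.

All the $s_i$ become active in both models. In the LTM, induction along the acyclic graph shows that every other agent is active with probability exactly $p$. Hence $\mathbb E|C_{LTM}(\mathcal I)|\le w+pn=o(n)$.

For the relaxation, let $z^{(t)}\in[0,1]^w$ be the terminal opinions in layer $t$, and let $z^{(0)}$ be the constant vector with entries $p$. Let $m_t$ be the mean of $z^{(t)}$. The inputs to layer $t+1$ are $x=Rz^{(t)}$. They have mean $m_t$, and their variance across the layer is at most $0.9\,m_t(1-m_t)$. Consequently,
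$$\frac1w\sum_ix_i(1-x_i)\ge0.1\,m_t(1-m_t).$$
Let $\mathcal F_t$ be generated by the thresholds in the first $t$ layers. Lemma 2 gives
$$\mathbb E[m_{t+1}-m_t\mid\mathcal F_t]\ge\tfrac3{40}\varepsilon\,m_t(1-m_t).\tag{7}$$

Write $m_t=p+D_t+M_t$, where $D_t$ is the sum of the first $t$ conditional drifts and $M_t$ is a martingale. By (7), $D_t$ is nondecreasing. Given $\mathcal F_t$, the entries of $z^{(t+1)}$ are independent and lie in $[0,1]$. Each increment of $M_t$ therefore has variance at most $1/(4w)$, and Doob's maximal inequality gives
$$\mathbb P\Big(\max_{t\le L}|M_t|>p/2\Big)\le\frac L{wp^2}\le p.$$

Outside this event, $D_L\le1$ and $p/2\le m_t\le m_L+p$ for all $t\le L$. If also $m_L<1-2p$, then $m_t(1-m_t)\ge p/4$ for all $t\le L$. By (7), this would give
$$D_L\ge\tfrac3{160}\varepsilon Lp\ge\tfrac3{160}\omega^{1/3}>1$$
for large $n$, a contradiction. Thus $\mathbb Em_L\ge(1-p)(1-2p)\ge1-3p$.

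By Lemma 2, the mean opinion of each $u_i$ is at least its mean input. Induction gives $\mathbb E\bar z_{u_i}\ge\frac1i\sum_{j\le i}\mathbb Ez_j^{(L)}$ for $i\le w$. So $u_{w+1}$ is active with probability $\mathbb E\bar z_{u_w}\ge1-3p$, and in that case all later $u_i$ are active. Hence $\mathbb E|C_{NOD}(\mathcal I)|\ge(1-3p)(N-w)=n-o(n)$. ∎

Theorems 1–3 together determine the scale of approximate equivalence.

**Corollary 1.** *For $n\ge n_0$ and $\varepsilon\in(0,1/2]$,*
$$\mathcal E_{frac}(n,\varepsilon)\asymp\min(1,\varepsilon\sqrt n).$$
*As $n\to\infty$, it tends to $0$ if and only if $n\gamma/k\to0$, and to $1$ if and only if $n\gamma/k\to\infty$.*

## VI. Exact Equivalence

Agreement on every agent requires smaller couplings. The upper bounds below are a probabilistic form of the argument in [5]. A single network shows that both are sharp.

**Theorem 4.** *For $n\ge3$ and $\varepsilon\in(0,1/2]$,*
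$$\mathcal E_{one}(n,\varepsilon)\asymp\min(1,\varepsilon n),\qquad\mathcal E_{all}(n,\varepsilon)\asymp\min(1,\varepsilon n2^n).$$

*Proof.* For later use, we prove the upper bound for any network with $\|A\|_\infty\le\rho$. Let $W=C_{LTM}(\mathcal I)$. Suppose that $\tau_i\ge(A\mathbf 1_W)_i+\rho\varepsilon$ for every $i\notin W$. Then the vector equal to $1$ on $W$ and to $\varepsilon$ elsewhere is a supersolution, so $\Delta(\mathcal I)=\emptyset$.

For a non-seed $i$, let $W_i$ be the LTM cascade with $i$ held inactive. It is independent of $\tau_i$, and it equals $W$ whenever $i\notin W$. So $\Delta(\mathcal I)\ne\emptyset$ forces $\tau_i-(A\mathbf 1_{W_i})_i\in[0,\rho\varepsilon)$ for some $i$. Therefore
$$\mathbb P\big(\Delta(\mathcal I)\ne\emptyset\big)\le\rho\varepsilon n.\tag{8}$$
Taking $\rho=1$ bounds $\mathcal E_{one}$, and summing over the $2^n$ seed sets bounds $\mathcal E_{all}$.

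For the lower bounds, put $m=n-2$, $h=1/(m2^m)$ and $a=1/(2m)$. Take agents $s,g,1,\dots,m$, with $A_{gs}=1/2$, $A_{s1}=1$, and $A_{ig}=1/2$ for $i\in[m]$. Give each $i\in[m]$ the weights $h,2h,\dots,2^{m-2}h$ from the other $m-1$ agents of $[m]$, in any order. The subset sums of these weights are exactly the multiples of $h$ in $[0,a)$. The network is normalized and strongly connected.

Whenever $s$ is a seed, Lemma 2 gives $\bar z_g\ge\varepsilon/4$. Each $i\in[m]$ then receives at least $\varepsilon/8$ from $g$ in the relaxation.

If $\tau_g>1/2$, then $C_{LTM}(\{s\})=\{s\}$, while every $i\in[m]$ with $\tau_i<\varepsilon/8$ belongs to $\Delta(\{s\})$. By (1),
$$\mathbb P\big(\Delta(\{s\})\ne\emptyset\big)\ge\tfrac14\min(1,\varepsilon m/8).$$

Next, for $i\in[m]$, let $G_i$ be the event that $\tau_g>1/2$, that $\tau_j\ge a$ for all $j\in[m]\setminus\{i\}$, and that
$$\ell h\le\tau_i<\ell h+\min(h,\varepsilon/8)\quad\text{for some integer }0\le\ell<2^{m-1}.$$
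On $G_i$, seed $s$ together with the agents of $[m]\setminus\{i\}$ whose weights on $i$ sum to $\ell h$. The LTM activates no further agent. In the relaxation, $i$ receives at least $\ell h+\varepsilon/8>\tau_i$ and becomes active.

The events $G_i$ are disjoint, because $G_i$ implies $\tau_i<a$. Since $(1-a)^{m-1}\ge1/2$, their total probability is
$$\frac m2(1-a)^{m-1}2^{m-1}\min(h,\varepsilon/8)\ge\tfrac18\min(1,\varepsilon m2^m/8).\tag{9}$$
As $m=n-2\ge n/3$, both lower bounds follow. ∎

This limits how far $\gamma^*$ can be improved. On any normalized network, $\gamma^*\ge\delta_{gap}^2$, and a union bound gives $\mathbb P(\delta_{gap}\le t)\le n2^nt$. Thus $\gamma^*\ge(16n2^n)^{-2}$ with probability at least $15/16$. On the network above, for $n\ge5$, (9) shows that equivalence fails at $\varepsilon=8/(m2^m)$ with probability at least $1/8$. So with probability at least $1/16$, it fails at a value of $\gamma/k$ that is at most an absolute constant times $\gamma^*$.

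## VII. The Role of Direction and Normalization

The factor $\sqrt n$ in Theorem 1 can be removed when parent chains are short. In particular, the sparse networks of Theorem 3 cannot be replaced by bounded-degree undirected graphs with the usual weights.

**Proposition 1.** *In a normalized network, let $N_v$ be the number of distinct non-seeds on the parent chain of $v$. Then*
$$\mathbb P\big(v\in\Delta(\mathcal I)\big)\le\varepsilon(1+\mathbb EN_v).$$
*For an undirected graph of maximum degree $d$, with $A_{ij}=1/\deg(i)$ on its edges, this is at most $(d+2)\varepsilon$.*

*Proof.* Take $B=(j)$ in (6) and discard the last term. For every free agent $j$, this gives
$$\mathbb E(1-z_j^K)\ge(1-\varepsilon)\sum_{l=0}^nA_{jl}\,\mathbb E\big(1-z_l^{K\cup\{j\}}\big).$$
Iterate from $K=\emptyset$ and $j=v$. The iteration follows the parent chain, and ends with the value $0$ at a seed, $1$ at the index $0$, or $1-\varepsilon$ at a repeated agent. Hence
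$$
\begin{aligned}
\mathbb P\big(v\notin C_{NOD}(\mathcal I)\big)&\ge\mathbb E\big[(1-\varepsilon)^{N_v+1}\,\mathbb I(\text{the chain misses }\mathcal I)\big]\\
&\ge\mathbb P\big(v\notin C_{LTM}(\mathcal I)\big)-\varepsilon(1+\mathbb EN_v).
\end{aligned}
$$
In the undirected case, each non-seed after the first chooses its predecessor with probability at least $1/d$. So $\mathbb EN_v\le d+1$. ∎

The square-root law also depends on the weights being bounded in sum by exactly one. It separates two other regimes.

**Proposition 2.** *Fix $\rho>0$ with $\rho\ne1$. For $n\ge n_0(\rho)$ and $\varepsilon\in(0,1/2]$, with constants depending only on $\rho$,*
$$\sup_{\|A\|_\infty\le\rho,\ \mathcal I}\frac{\mathbb E|\Delta(\mathcal I)|}n\asymp\begin{cases}\varepsilon,&\rho<1,\\ \min(1,\varepsilon n),&\rho>1.\end{cases}$$

*Proof.* For $\rho<1$, the upper bound follows from Proposition 1 and $\mathbb EN_v\le1/(1-\rho)$. For $\rho>1$, it follows from (8).

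For the lower bounds, take agents $s,g,1,\dots,m$ with $m=n-2$, and seed only $s$. We condition on $\tau_g>1/2$, which has probability $1/2$. In both networks below, the LTM cascade is then $\{s\}$.

For $\rho<1$, set $A_{gs}=A_{ig}=\rho/2$ for $i\in[m]$. By Lemma 2, each $i$ receives at least $\varepsilon\rho^2/8$ in the relaxation, so it activates with at least that probability.

For $\rho>1$, put $\delta=\frac12\min(1,\rho-1)$. Set $A_{gs}=1/2$, $A_{ig}=\delta$, and $A_{ij}=(1+\delta)/m$ for distinct $i,j\in[m]$. All row sums are at most $\rho$. Each $i$ receives at least $\beta=\delta\varepsilon/4$ from $g$. By (1), some $i\in[m]$ has $\tau_i<\beta$ with probability at least $\frac12\min(1,\beta m)$.

Starting from the input level $\beta$, process the active agents of $[m]$ one at a time. Each raises the input level of the remaining agents by $(1+\delta)/m$. It therefore activates each of them independently with conditional probability at least $(1+\delta)/m$. Until $\delta m/3$ agents are active, the process dominates a Galton–Watson process with offspring law
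$$\mathrm{Bin}\big(\lceil(1-\delta/3)m\rceil,\ (1+\delta)/m\big).$$
This law has mean at least $1+\delta/2$ and second factorial moment at most $4$. Its generating function $f$ thus satisfies $f(1-y)\le1-(1+\delta/2)y+2y^2$, which equals $1-y$ at $y=\delta/4$. The survival probability is therefore at least $\delta/4$. On survival, at least $\delta m/3$ agents belong to $\Delta(\{s\})$, which proves the lower bound. ∎

## VIII. Conclusion

For normalized networks with independent uniform thresholds, the three worst-case measures of disagreement between the LTM and its NOD relaxation vanish at different scales. Exact agreement for all seed sets requires $\gamma/k=o(n^{-2}4^{-n})$, and exact agreement for a given seed set requires $\gamma/k=o(n^{-2})$. Agreement on all but a vanishing fraction of agents requires only $\gamma/k=o(n^{-1})$. Each condition is also sufficient. The bound of [5] thus has the correct worst-case order for the equivalence it certifies, while approximate equivalence holds at exponentially larger couplings.

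The lower bounds cover every admissible pair $(\gamma,k)$ with the gains $\mu_i$ prescribed in [5]. We have not determined whether a different calibration of these gains improves the scales, or which other threshold distributions obey the square-root law.
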